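# UNDERDETERMINED POLYTOPIC MATRIX FACTORIZATION IN POLYNOMIAL TIME: BLIND RECOVERY VIA PARALLEL FACES AND LATTICE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Underdetermined polytopic matrix factorization (PMF) seeks an unknown wide mixing matrix and latent vectors that lie in the $p$-dimensional spans of faces of a polytope. Its distinctive instances are dense models such as the cube. For these, existing theory needs exponentially many samples and the global optimum of a nonconvex program. We give a polynomial-time algorithm for every fixed $p$. It uses $p+1$ measurements, which is optimal. It is not given the mixing matrix, the polytope or the latent dimension, and it allows dependent sources. For every rational polytope and a randomly drawn mixing matrix, it recovers both factors up to one invertible change of coordinates, provided that some samples lie on the faces themselves and populate each class of parallel faces. For products of sparse, nonnegative and bounded blocks, it also learns the block structure and reduces the ambiguity to a signed permutation. For example, $r$ antisparse sources on the edge skeleton of the cube are separated from three mixtures and $O(r^2)$ samples. The method rests on the fact that parallel faces force integer relations among the minors of the data matrix, even though the samples themselves satisfy no such relation. The algorithm needs polynomially many accurate bits per observation, and linearly many are necessary. We also show that bounded-degree relations disappear when the boundary samples are removed.

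## 1 INTRODUCTION

Polytopic matrix factorization models observations as $Y=HS$, where the columns of $S\in\mathbb R^{r\times N}$ lie in a polytope $\mathcal P$ (Tatli & Erdogan, 2021). Geometry replaces statistical independence, and the choice of $\mathcal P$ combines sparsity, nonnegativity and boundedness.

Anonymous (2027) extended PMF to $H\in\mathbb R^{M\times r}$ with $M<r$. The sources are confined to a *face-span skeleton*, a union of $J$ cells of dimension $p$. If each cell contains $J(p-1)+1$ samples in general position, and further geometric conditions hold, every global maximizer of a determinant criterion (Det-Max) is correct.

For the $\ell_1$ ball this model is sparse dictionary learning. Its new instances are the dense ones, and there $J$ is exponential in $r$. For the cube and $p\ge2$, the guarantee asks for more than $4^{r-p}$ samples. It is also unclear that an efficient algorithm should exist. Even when $H$ is known, convex decoding of such sources needs about $r/2$ measurements.

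We show that the blind problem can be solved in polynomial time with $M=p+1$. The relevant quantity is the number of *directions* of faces. The cube has $r2^{r-1}$ edges but only $r$ edge directions.

Consider samples on edges of the cube. Each has $r-1$ unknown signs and one unknown real coordinate at an unknown position. Because of the real coordinates, no nontrivial integer combination of the observations $y_k$ vanishes. However, among the samples whose free coordinate is $i$, there are integer combinations $z,z'$ that cancel all the signs. Both $Yz$ and $Yz'$ are then multiples of the $i$-th column of $H$, so

$$\sum_{k<l}(z_kz'_l-z_lz'_k)\;y_k\wedge y_l=0. \tag{1}$$

This is an integer relation among the $2\times2$ minors of $Y$. Lattice reduction finds all such relations at once, without knowing which samples belong together. The relations reveal the images of the face directions. Intersecting suitable translates of these images gives the images of rational points, and these determine $H$ up to a rational change of basis.

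### 1.1 Related Work

**Identifiability.** The cell-matching argument of Anonymous (2027) extends those of Hillar & Sommer (2015) and Garfinkle & Hillar (2019). Cruces (2015) identifies the mixing matrix in underdetermined bounded component analysis, and Behr & Munk (2017) treat finite alphabets. These works do not give polynomial-time recovery of dense sources with continuous coordinates.

**Efficient separation.** Tensor methods (De Lathauwer et al., 2007; Goyal et al., 2014) estimate $H$ for independent sources. At a fixed order $d$ they handle $r=O(M^d)$ sources, and they do not recover $S$. For a known Gaussian $H$, box-constrained decoding requires $M\ge(1/2-o(1))r$ (Donoho & Tanner, 2010). It is known information-theoretically that the discrete part of a signal costs no measurement rate (Wu & Verdú, 2010).

**Lattice methods.** The closest antecedent is the hidden subset sum problem (Nguyen & Stern, 1999; Coron & Gini, 2020; 2022), together with the hidden lattice problem (Notarnicola & Wiese, 2021). These are modular analogues of the case in which every sample is a vertex, and our treatment of that case follows their orthogonal-lattice idea. Those methods rely on linear integer relations, which one continuous coordinate per sample destroys.

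Lattice reduction has also solved regression with a known design (Gamarnik et al., 2021) and planted problems with one hidden discrete direction (Zadik et al., 2022; Diakonikolas & Kane, 2022). Our relation-finding subroutine is the standard one (Lenstra et al., 1982; Kannan et al., 1988). The use of vanishing quadrics in Appendix D follows van der Veen & Paulraj (1996) and Kueng & Tropp (2021). Edge directions appear as a complexity parameter for optimization in Onn & Rothblum (2004).

### 1.2 Contributions

- **Blind recovery in polynomial time.** From $p+1$ measurements we recover $r$, and both factors up to an invertible matrix, with a bound on the effect of noise (Theorem 3.1).
- **Every rational polytope.** Populating parallel classes replaces populating cells. No relation-completeness assumption is needed (Theorem 3.2).
- **Complete separation for heterogeneous models.** For cubes and products of canonical polytopes, we recover the polytope and both factors up to signed permutation (Theorem 4.1).
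- **Limits.** We show that $p+1$ measurements and $\Omega(r)$ bits are necessary. For methods based on bounded-degree relations, boundary samples are necessary, and our sample exponent for the cube is optimal up to an additive $2$ (Section 6).

For the cube with fixed $p\ge2$, the comparison is as follows.

| | Anonymous (2027) | This work |
|---|---|---|
| Measurements | $2p$ | $p+1$ |
| Samples | more than $4^{r-p}$ | $O(r^p)$ |
| Sample location | every cell | a constant fraction on random faces |
| Mixing matrix | injective on sums of two spans | drawn from a density |
| Polytope and $r$ | given | learned |
| Computation | global nonconvex optimum | polynomial time |
| Noise | none | $2^{-\mathrm{poly}(r)}$, adversarial |

## 2 BACKGROUND

### 2.1 Face-Span Skeletons

Let $\mathcal P\subset\mathbb R^r$ be a full-dimensional polytope. Fix $k_0\ge0$ and put $p=k_0+1$. A $k_0$-face $F$ is *retained* if $0\notin\operatorname{aff}F$, and its *cell* is $\mathcal P\cap\operatorname{span}F$. The skeleton is the union of these cells. The *direction* of a face or an affine subspace $A$ is $\operatorname{span}(A-A)$. We write $\mathcal A_{\mathcal P}$ for the group of linear automorphisms of $\mathcal P$.

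Throughout, $p$ is fixed and $p+1\le M<r$. Implied constants and degrees of polynomial bounds may depend on $p$.

### 2.2 Exterior Products and Lattice Reduction

For $I=\{i_1<\dots<i_m\}$, write $y_I=y_{i_1}\wedge\dots\wedge y_{i_m}$. Its coordinates are the $m\times m$ minors of the corresponding columns. We use one standard fact. If $L$ is a subspace, then $\xi\wedge x=0$ for all $x\in L$ if and only if $\xi$ is divisible by the wedge of a basis of $L$.

We also use the LLL algorithm (Lenstra et al., 1982, Propositions 1.12 and 1.26). Given an integer lattice of rank $m$, it computes in polynomial time a basis with the following property. If the lattice contains $e$ independent vectors of norm at most $\Gamma$, then the first $e$ basis vectors have norm at most $2^{(m-1)/2}\Gamma$.

## 3 BLIND RECOVERY ON FACE-SPAN SKELETONS

### 3.1 Data Model

Each source $s_k$ lies on an unknown rational affine subspace $A_k$, called its *flat*:

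$$y_k=Hs_k,\qquad s_k=v_k+U_kw_k,\qquad A_k=v_k+D_k,\qquad D_k=\operatorname{range}U_k. \tag{2}$$

Here $v_k\in\mathbb Q^r$, the matrix $U_k\in\mathbb Q^{r\times d_k}$ has full column rank, $w_k\in\mathbb R^{d_k}$, and $0\le d_k\le r$.

For a rational polytope, $A_k$ can be the affine hull of a face, of a cell, or of a face of a cell. Different types may be mixed freely. Call a sample *skeletal* if $\dim\operatorname{span}A_k\le p$. Samples drawn from cells or their faces are skeletal. All other samples act as outliers.

### 3.2 Conditions for Joint Recovery

**Assumption 3.1 (Continuous parameters).** *The entries of $v_k$ and $U_k$ have bit size at most $\ell$. Given the flats, the vector $\theta=(H,w_1,\dots,w_N)\in\mathbb R^n$ has a joint density bounded by $2^{\ell n}$, and $\mathbb E|\theta_i|\le2^\ell$ for each $i$.*

For example, $H$ may be Gaussian, or an exponentially small Gaussian perturbation of any bounded matrix, with each sample uniform on its face or cell. No independence is required.

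**Definition 3.1 (Parallel classes and corners).** *A* parallel class *is a set $K$ of at least $2p$ samples whose flats have the same $(p-1)$-dimensional direction, such that*

$$W_K:=\operatorname{span}\bigcup_{k\in K}A_k$$

*is unchanged when any $2p-1$ members of $K$ are deleted. A* corner *is a tuple $(K_1,\dots,K_p)$ of parallel classes whose directions have zero intersection and a sum of dimension at most $p$.*

**Assumption 3.2 (Corner population).** *The subspaces $W_{K_1}\cap\dots\cap W_{K_p}$, taken over all corners, span $\mathbb R^r$.*

The algorithm is not told which samples form classes. For the cube, one corner with $O(r)$ samples can already satisfy the assumption.

### 3.3 Recovery

**Theorem 3.1 (Blind recovery).** *For each $p$ there are a deterministic algorithm and a polynomial $\Pi$ with the following property. Suppose Assumptions 3.1 and 3.2 hold, and let $\nu\ge\max\{r,N,\ell,\log_2(1/\delta)\}$. The algorithm receives $\nu$, an integer $b\ge\Pi(\nu)$, and a matrix $\widetilde Y$ with $O(b)$-bit entries such that*

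$$\|\widetilde Y-HS\|_{\max}\le2^{-b}.$$

*With probability at least $1-\delta$ over $\theta$, simultaneously for all such $b$ and $\widetilde Y$, it runs in time $\mathrm{poly}(\nu,b)$ and returns:*

1. *the dimension $r$ and the set of skeletal samples;*
2. *the exact flat $BA_k$ of every skeletal sample;*
3. *the matrix $HB^{-1}$ and every skeletal source $Bs_k$, with entrywise error at most $2^{\Pi(\nu)-b}$.*

*Here $B\in\mathrm{GL}_r(\mathbb Q)$ is a single matrix of polynomial bit size that does not depend on the noise.*

When the polytope is unknown, the ambiguity $B$ cannot be removed, because $B\mathcal P$ is another rational polytope. When it is known, $BS$ is an instance of *determined* PMF with square mixing matrix $B$. Under sufficient scattering, the Det-Max solutions of that instance are $QS$ with $Q\in\mathcal A_{\mathcal P}$ (Tatli & Erdogan, 2021). Theorem 3.1 therefore reduces underdetermined PMF to determined PMF in polynomial time.

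Assumption 3.2 can be met for every rational polytope. Let $\mathcal D$ be the set of directions of retained $k_0$-faces. For $D\in\mathcal D$, let $W(D)$ be the span of the retained faces with direction $D$.

A random flat $A$ has *margin* $\gamma$ if, for every $D\in\mathcal D$ and every linear functional $\varphi$ that is nonzero on $W(D)$,

$$\Pr\big[A=\operatorname{aff}F\text{ for a retained face }F\text{ with direction }D,\ \text{ and }\varphi|_A\not\equiv0\big]\ge\gamma. \tag{3}$$

**Theorem 3.2 (Population of parallel classes).** *Let $\mathcal P$ be any full-dimensional rational polytope. If the flats are i.i.d. with margin $\gamma>0$ and*

$$N\ge2p\left\lceil\frac8\gamma\Big(r+\ln\frac{2p}{\gamma\delta}\Big)\right\rceil,$$

*then Assumption 3.2 holds with probability at least $1-\delta$.*

If $\mathcal P$ has $e$ edge directions, then $|\mathcal D|\le e^{k_0}$. Choosing at most $r$ spanning faces for each direction gives a distribution with margin at least $1/(re^{k_0})$. The number of cells does not enter.

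**Dependent sources on the cube.** Suppose each free set $I$ occurs on a face with probability at least $\pi_0$. Suppose also that, given this event, the sign vector $\sigma$ satisfies $\mathbb E[\sigma\sigma^\top]\succeq\lambda\,\mathrm{Id}$. Then the margin is at least $\pi_0\lambda/r$. Indeed, a functional that involves a free coordinate is nonzero on every such face. For any other functional, $\mathbb E(\varphi^\top\sigma)^2\ge\lambda\|\varphi\|^2$, while $(\varphi^\top\sigma)^2\le r\|\varphi\|^2$.

## 4 CANONICAL MODELS AND RESIDUAL AMBIGUITIES

For the standard heterogeneous models, the remaining determined problem can also be solved efficiently. Let

$$\mathcal P=\mathcal P_1\times\dots\times\mathcal P_m,\qquad\mathcal P_c\in\{\mathcal B_1^{r_c},\mathcal B_{1,+}^{r_c}\},\qquad r_c\le r-p, \tag{4}$$

where $\mathcal B_1$ is the $\ell_1$ ball and $\mathcal B_{1,+}$ is its nonnegative part. The one-dimensional factors are $[-1,1]$ and $[0,1]$, so both cubes are included. We exclude the factor $\mathcal B_1^2$, which is linearly equivalent to $[-1,1]^2$.

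Consider a random flat that is always the affine hull of a face of $\mathcal P$, of any dimension, or of a cell. Call it *$\gamma$-rich* if:

- **(R1)** it has margin $\gamma$;
- **(R2)** for each $c$ and each nonzero vertex $u$ of $\mathcal P_c$, with probability at least $\gamma$ it comes from a $k_0$-face whose $c$-th factor is $\{u\}$;
- **(R3)** when $k_0=0$: for each polynomial of degree at most two that is nonzero at some vertex, with probability at least $\gamma$ it is such a vertex.

**Theorem 4.1 (Complete separation).** *Let $\mathcal P$ be an unknown polytope of the form (4). Suppose the flats are i.i.d. and $\gamma$-rich, Assumption 3.1 holds, and*

$$N\ge\frac{C_p}\gamma\Big(r^a+\ln\frac1{\gamma\delta}\Big),\qquad a=\begin{cases}1,&k_0\ge1,\\2,&k_0=0.\end{cases}$$

*Then, with probability at least $1-2\delta$, the conclusion of Theorem 3.1 can be achieved with $B$ a signed permutation. The algorithm also returns the dimensions and types of the factors. If $\mathcal P$ is given, it achieves $B\in\mathcal A_{\mathcal P}$.*

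**Proposition 4.2 (Certificates).** *Suppose that with probability $\pi$ the flat comes from a uniformly random $k_0$-face, and otherwise from any distribution on faces and cells. Then it is $\gamma$-rich with $\gamma=\pi(2r)^{-2}(2r^3)^{-k_0}$. For $[-1,1]^r$ one can take $\gamma=\pi/\big(4\binom r{k_0}\big)$.*

An inverse-polynomial fraction of samples on faces therefore suffices. The remaining samples may come from arbitrary cells, with arbitrary gains, and they are recovered too. For the cube and constant $\pi$, the sample count is $O(r^p)$ when $p\ge2$ and $O(r^2)$ when $p=1$.

## 5 THE ALGORITHM

We describe the algorithm for $M=p+1$. Its only operations are small determinants, rational linear algebra, and finding all rational linear relations among a list of vectors. Appendix A implements them from $\widetilde Y$.

For a rational subspace $Z\subseteq\mathbb Q^N$, let $YZ$ be the span of $\{Yz:z\in Z\}$. A condition $Yz\in G$ is the linear relation $\sum_kz_k(y_k\wedge g)=0$, where $g$ is the wedge of a basis of $G$.

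**Step 1: Find directions.** Compute

$$\Omega=\Big\{\omega\in\Lambda^p\mathbb Q^N:\ \sum_{|I|=p}\omega_I\,y_I=0\Big\}. \tag{5}$$

For each $T\subseteq[N]$ with $|T|=p-1$, form

$$Z_T=\{(\omega_{T,l})_{l\in[N]}:\omega\in\Omega\},$$

where $\omega$ is read as an alternating array. *Accept* the subspace $G=YZ_T$ if

$$\dim YZ_T=\dim Y\{z\in Z_T:z_k=0\}=p-1\qquad\text{for every }k\in[N]. \tag{6}$$

For each accepted $G$, let $\mathcal K(G)$ be the union of the supports of all $z\in\mathbb Q^N$ with $Yz\in G$.

**Step 2: Find the mixing matrix.** Consider each tuple of accepted subspaces $G_1,\dots,G_p$ with $\bigcap_jG_j=0$ and $\dim\sum_jG_j\le p$. Compute a basis of the space of rational tuples $(z_1,\dots,z_p)$ satisfying

$$\operatorname{supp}z_j\subseteq\mathcal K(G_j),\qquad Yz_j-Yz_1\in G_1+\dots+G_p\qquad(j\in[p]). \tag{7}$$

For each basis element, compute the *anchor*, which is the unique point of $\bigcap_j(Yz_j+G_j)$. From all anchors, select a maximal family with no rational linear relation. These are the columns of $\widehat H$, and their number is the output $r$.

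**Step 3: Find the sources.** If $y_k=0$, return $\widehat s_k=0$. Otherwise find the least $m\le p$ for which some nonzero $\xi\in\Lambda^m\mathbb Q^r$ satisfies

$$(\Lambda^m\widehat H)\xi\wedge y_k=0. \tag{8}$$

If there is none, declare the sample non-skeletal. Otherwise solve $\widehat H\widehat s_k=y_k$ within the subspace $\{x:\xi\wedge x=0\}$. Return the flat defined by the rational relations among $1$ and the coordinates of $\widehat s_k$.

## 6 LOWER BOUNDS

The first result holds even when $H$ is known.

**Proposition 6.1 (Measurements and precision).** *Let $\mathcal P=[-1,1]^r$.*

*(i) If $M\le p$, then for generic $H$ every sufficiently small observation has a preimage in every cell.*

*(ii) If $\|H\|_{\max}\le1$, then at least half of the $k_0$-faces $F$ have a distinct parallel face $F+u$ with $\|Hu\|_\infty\le4r\,2^{-(r-p)/M}$.*

Thus $M=p+1$ is optimal. With a constant number of measurements, any method needs $\Omega(r)$ accurate bits.

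The second result concerns methods that, like ours, begin by finding a *relation of degree $d$*. This means a nonzero rational polynomial $f$ of degree at most $d$ with $f(Y)=0$ identically in $\theta$.

**Proposition 6.2 (Absence of low-degree relations).** *Suppose every subfamily of at most $d$ of the spaces $D_1,\dots,D_N$ has linearly independent representatives. Then there is no relation of degree $d$. In particular, for the cube:*

*(i) If all flats are spans of independent uniformly random cells, then with probability at least $1-2^{-r/2}$ there is no relation of degree $r/(2\log_2 2N)$.*

*(ii) If all flats come from independent uniformly random $k_0$-faces, $k_0\ge1$ and $N\le r^{p-2}$, then for each fixed $d$, with probability $1-O(1/r)$, there is no relation of degree $d$.*

## 7 CONCLUSIONS AND LIMITATIONS

Dense face-span models have exponentially many cells, but the standard ones have few face directions. Parallel faces leave an arithmetic trace in the minors of the data. That trace determines the latent dimension, the mixing matrix and the sources in polynomial time, from the smallest possible number of measurements.

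**Limitations.** Some samples must lie on faces, as happens when sources saturate. The cube model in which every sample has a continuous gain remains open, and Proposition 6.2 rules out only bounded-degree relations for it. The polytope must be rational, and the exponent of the running time grows with $p$. The tolerated noise is exponentially small. This is unavoidable for constant $M$, but our precision bound is not tight, and we make no claim of practical efficiency. Finally, our theorems concern an estimator under a random mixing matrix. They do not characterize all feasible factorizations for a fixed one.

## REFERENCES

Anonymous. Underdetermined polytopic matrix factorization: Identifiability via determinant maximization and face-span geometry. Under review at ICLR, 2027.

M. Behr and A. Munk. Identifiability for blind source separation of multiple finite alphabet linear mixtures. *IEEE Trans. Inf. Theory*, 2017.

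J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. *CRYPTO*, 2020.

J.-S. Coron and A. Gini. Provably solving the hidden subset sum problem via statistical learning. *Mathematical Cryptology*, 1(2):70–84, 2022.

S. Cruces. Bounded component analysis of noisy underdetermined and overdetermined mixtures. *IEEE Trans. Signal Process.*, 2015.

L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.

I. Diakonikolas and D. Kane. Non-Gaussian component analysis via lattice basis reduction. *COLT*, 2022.

D. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 2010.

D. Gamarnik, E. Kızıldağ, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inf. Theory*, 2021.

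C. Garfinkle and C. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.*, 2019.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

C. Hillar and F. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Trans. Inf. Theory*, 2015.

R. Kannan, A. K. Lenstra, and L. Lovász. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Math. Comp.*, 1988.

R. Kueng and J. Tropp. Binary component decomposition, Part I: The positive-semidefinite case. *SIAM J. Math. Data Sci.*, 2021.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261:515–534, 1982.

P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.

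L. Notarnicola and G. Wiese. The hidden lattice problem. arXiv:2111.05436, 2021.

S. Onn and U. Rothblum. Convex combinatorial optimization. *Discrete Comput. Geom.*, 2004.

G. Tatli and A. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Trans. Signal Process.*, 69:5431–5447, 2021.

A.-J. van der Veen and A. Paulraj. An analytical constant modulus algorithm. *IEEE Trans. Signal Process.*, 1996.

Y. Wu and S. Verdú. Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inf. Theory*, 2010.

I. Zadik, M. J. Song, A. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## A EXACT ALGEBRA FROM APPROXIMATE DATA

This appendix shows that the algorithm may treat the coordinates of $\theta$ as indeterminates. Fix a degree bound $d$ depending only on $p$. Note that $n\le2\nu^2$.

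**Lemma A.1 (Separation from zero).** *Let $R=2^{\ell+1}n/\delta$. There is $\tau=\mathrm{poly}(\nu)$ such that the following holds with probability at least $1-\delta$. We have $\|\theta\|_\infty\le R$, and*

$$|f(\theta)|\ge2^{-\tau\beta}$$

*for every integer $\beta\ge1$ and every nonzero integer polynomial $f$ of degree at most $d$ with coefficients bounded by $2^\beta$.*

*Proof.* By Markov's inequality, $\|\theta\|_\infty\le R$ with probability at least $1-\delta/2$.

Fix $f$ and $0<\eta\le1$. Let $a_1$ be the degree of $f$ in $\theta_1$, and let $f_1(\theta_2,\dots,\theta_n)$ be its leading coefficient. Fix the other variables and factor $f$ over $\mathbb C$. This shows that $|f|\ge\eta^{a_1}|f_1|$ outside a set of values of $\theta_1$ of length at most $2a_1\eta$.

Repeat with $f_1$ and the next variable. The exponents sum to at most $d$, and the last leading coefficient is a nonzero integer. Hence $|f|\ge\eta^d$ on $[-R,R]^n$, outside a set of volume at most $2d\eta(2R)^{n}$.

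For a given $\beta$ there are at most $2^{3\beta(n+1)^d}$ polynomials. Take $\eta=2^{-\tau\beta/d}$ with

$$\tau/d\ge3(n+1)^d+\ell n+n\log_2(2R)+\log_2(4d/\delta)+1.$$

By the density bound, the failure probability for this $\beta$ is at most $2^{-\beta}\delta/2$. Summing over $\beta$ finishes the proof. $\square$

We work on this event from now on.

**Lemma A.2 (Finding all relations).** *Let $f_1,\dots,f_m$ be unknown rational polynomials of degree at most $d$, with coefficients of bit size at most $\beta$. Given their values at $\theta$ to $\mathrm{poly}(\nu,m,\beta)$ bits, one can compute*

$$\mathcal Z=\Big\{z\in\mathbb Q^m:\sum_iz_if_i=0\text{ as a polynomial}\Big\}$$

*in time $\mathrm{poly}(\nu,m,\beta)$.*

*Proof.* The coefficients have a common denominator $q\le2^{\mathrm{poly}}$. By Cramer's rule, $\mathcal Z$ has an integer basis with norms at most $\Gamma=2^{\mathrm{poly}}$. Both bounds are computable in advance.

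Choose integers $a_i$ with $|a_i-2^tf_i(\theta)|\le1$, and apply LLL to the lattice $\{(z,a^\top z):z\in\mathbb Z^m\}$.

For $z\in\mathcal Z$ we have $|a^\top z|\le m\|z\|$. Hence the first $\dim\mathcal Z$ reduced vectors have norm at most $\Gamma'=2^m(m+1)\Gamma$.

Now let $z\notin\mathcal Z$ be an integer vector with $\|z\|\le\Gamma'$. Then $q\sum_iz_if_i$ is a nonzero integer polynomial. Its coefficients have at most $\beta'$ bits, where $\beta'$ is polynomial and independent of $t$. Lemma A.1 gives

$$|a^\top z|\ge2^{t-\tau\beta'}/q-m\Gamma',$$

which exceeds $\Gamma'$ for a polynomially large $t$.

So the reduced vectors of norm at most $\Gamma'$ give a basis of $\mathcal Z$. We return its reduced echelon form, which does not depend on the approximations. $\square$

The case $m=1$ is an exact zero test. Applied to minors, it computes ranks over $\mathbb Q(\theta)$ of matrices with a bounded number of rows. Relations among vectors are obtained by intersecting the relation spaces of their coordinates.

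Finally, consider a quotient of two polynomials of bounded degree and polynomial bit size. By Lemma A.1, the numerator is at most $2^{\mathrm{poly}}$ and the denominator is at least $2^{-\mathrm{poly}}$ in absolute value. Evaluating the quotient therefore loses only polynomially many bits.

## B PROOF OF THE RECOVERY THEOREM

**Proof overview.** We first show that every accepted subspace is the image of a rational subspace, and that every parallel class is found. We then show that anchors are images of rational points that span $\mathbb Q^r$. Finally, we decode the samples and account for precision.

### B.1 Preliminary Work

Take $M=p+1$ and treat $\theta$ as a vector of indeterminates. Put $\mathbb F=\mathbb Q(w_1,\dots,w_N)$. Spans of sources are taken over $\mathbb F$, and spans of observations over $\mathbb Q(\theta)$. We use the same letter for a rational subspace and its scalar extensions. Let $V=[v_1\ \cdots\ v_N]$.

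**Lemma B.1 (Generic mixing).** *For $m\le p+1$ and $\xi\in\Lambda^m\mathbb F^r$, we have $(\Lambda^mH)\xi=0$ only if $\xi=0$. Consequently, every subspace $L\subseteq\mathbb F^r$ satisfies $\dim HL=\min\{\dim L,p+1\}$. If $\dim L\le p$ and $x\in\mathbb F^r$, then $Hx\in HL$ if and only if $x\in L$.*

*Proof.* The maximal minors of the first $m$ rows of $H$ have disjoint sets of monomials. They are therefore linearly independent over $\mathbb F$, which is the first claim. Apply it to wedges of independent vectors to obtain the others. $\square$

In particular,

$$\omega\in\Omega\iff\sum_I\omega_Is_I=0. \tag{9}$$

### B.2 Recovery of the Directions

**Lemma B.2 (Soundness).** *Every accepted subspace has the form $G=HD$ with $D$ rational of dimension $p-1$. Moreover, $D_k\subseteq D$ for every $k\in\mathcal K(G)$.*

*Proof.* Let $D=SZ_T$. By (6) and Lemma B.1, $D$ has dimension $p-1$, and for each $k$ it is spanned by vectors $Sz$ with $z_k=0$. These vectors do not involve $w_k$. Hence neither does the reduced echelon basis of $D$, which is unique. This holds for every $k$, so that basis is rational.

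If $z$ is rational and $Yz\in G$, then $Sz\in D$ by Lemma B.1. Comparing coefficients of $w_k$ shows that the columns of $z_kU_k$ lie in $D$. Thus $z_k\ne0$ implies $D_k\subseteq D$. $\square$

**Lemma B.3 (Completeness).** *If $K$ is a parallel class with direction $D$, then $HD$ is accepted and $K\subseteq\mathcal K(HD)$.*

*Proof.* Define

$$Z=\{z\in\mathbb Q^N:\operatorname{supp}z\subseteq K,\ Vz\in D\}.$$

Then $SZ\subseteq D$. Any $p$ vectors in $D$ are dependent, so (9) gives

$$\Lambda^pZ\subseteq\Omega. \tag{10}$$

Let $C\subseteq K$ with $|C|\le2p-1$. By Definition 3.1, the vectors $v_l$ with $l\in K\setminus C$ span $W_K$ modulo $D$. Hence, for each $j\in C$, there is $z^j\in Z$ with

$$z^j_j=1,\qquad z^j_l=0\quad(l\in C\setminus\{j\}). \tag{11}$$

Once $HD$ is known to be accepted, this proves $K\subseteq\mathcal K(HD)$. For $p=1$ we have $YZ_\emptyset=0$, so the zero subspace is accepted. Assume $p\ge2$, and fix $T\subseteq K$ with $|T|=p-1$.

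**Upper bound.** Let $\omega\in\Omega$. In (9), extract the part that has degree one in $w_j$ for every $j\in T$. Only sets $I\supset T$ contribute, and we obtain

$$\Big(\bigwedge_{j\in T}U_jw_j\Big)\wedge\sum_{l\notin T}\omega_{T,l}\,s_l=0.$$

The vectors $U_jw_j$, $j\in T$, form a basis of $D$ over $\mathbb F$. So the last sum lies in $D$, and $SZ_T\subseteq D$.

**Lower bound.** Fix $k\in[N]$. Choose $T'\subseteq K\setminus(T\cup\{k\})$ of size $p-1$, and apply (11) with $C=(T\cup T'\cup\{k\})\cap K$. For $i\in T'$, put

$$\omega=\Big(\bigwedge_{j\in T}z^j\Big)\wedge z^i.$$

By (10), $\omega\in\Omega$. On the coordinates $T$, the vectors $z^j$ form the identity matrix and $z^i$ vanishes. Hence $\omega_{T,l}=z^i_l$ for all $l$, so $z^i\in Z_T$. Also $z^i_k=0$.

Each $Sz^i$ equals $U_iw_i$ plus terms that involve none of the variables $w_l$, $l\in T'$. The wedge of these $p-1$ vectors therefore has the nonzero multilinear part $\bigwedge_{i\in T'}U_iw_i$. So they span $D$.

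Together with the upper bound and Lemma B.1, this proves (6) with $YZ_T=HD$. $\square$

### B.3 Recovery of the Mixing Matrix

**Lemma B.4 (Anchors).** *Every anchor is well defined and equals $Hx$ for some $x\in\mathbb Q^r$. Under Assumption 3.2, these points $x$ span $\mathbb Q^r$.*

*Proof.* Consider a tuple used in Step 2. By Lemma B.2, $G_j=HE_j$ with $E_j$ rational of dimension $p-1$. Put $E=\sum_jE_j$. By Lemma B.1, the two tests on the tuple are equivalent to $\dim E\le p$ and $\bigcap_jE_j=0$.

If $z_j$ is supported on $\mathcal K(G_j)$, Lemma B.2 gives $Sz_j\equiv Vz_j\pmod{E_j}$. So the second condition in (7) is equivalent to

$$Vz_j-Vz_1\in E\qquad(j\in[p]). \tag{12}$$

We claim that there is a unique $x\in\mathbb Q^r$ with

$$x\equiv Vz_j\pmod{E_j}\qquad(j\in[p]). \tag{13}$$

For $p=1$, it is $Vz_1$. For $p\ge2$, the spaces $E_j$ are not all equal, so $\dim E=p$. The map $E\to\bigoplus_jE/E_j$ is then an injection between $p$-dimensional rational spaces, and hence a bijection. Applying its inverse to the classes of $Vz_j-Vz_1$ gives $x-Vz_1$. This proves the claim.

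By (13), $Hx\in Yz_j+G_j$ for every $j$. It is the only such point, because $\bigcap_jG_j=0$. So $Hx$ is the anchor. The point $x$ depends linearly on $(z_1,\dots,z_p)$.

Now let $(K_1,\dots,K_p)$ be a corner. By Lemma B.3, the images of its directions form one of the tuples of Step 2. Let $x$ be a rational point of $\bigcap_jW_{K_j}$. For each $j$ there is a rational $z_j$, supported on $K_j\subseteq\mathcal K(G_j)$, that satisfies (13). These vectors satisfy (12).

Hence $x$ is in the span of the points produced by a basis of solutions of (7). The spaces $\bigcap_jW_{K_j}$ are rational, so Assumption 3.2 finishes the proof. $\square$

By Lemma B.1, the rational relations among the anchors $Hx$ are exactly those among the points $x$. Step 2 therefore selects exactly $r$ anchors, and

$$\widehat H=HX,\qquad X\in\mathrm{GL}_r(\mathbb Q).$$

Put $B=X^{-1}$.

### B.4 Proof of Theorem 3.1

**Sources.** Let $L=\operatorname{span}BA_k$. The observation $y_k$ vanishes identically exactly when $L=0$. Otherwise, note that $y_k=\widehat HBs_k$ and that Lemma B.1 also holds for $\widehat H$. So (8) is equivalent to $\xi\wedge Bs_k=0$. Comparing coefficients in $w_k$, this says that $\xi\wedge x=0$ for all $x\in L$.

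By Section 2.2, there is no nonzero solution for $m<\dim L$. For $m=\dim L$, the solutions are the multiples of the wedge of a basis of $L$. Step 3 therefore recognizes the skeletal samples and finds $L$ for each of them.

Since $\widehat H$ is injective on $L$, we get $\widehat s_k=Bs_k$. The rational affine equations satisfied identically by $Bs_k$ define $BA_k$.

**Time and precision.** There are $O(N^p)$ unknowns in (5), at most $N^{p-1}$ sets $T$, at most $N^{p(p-1)}$ tuples in Step 2, and $O(r^p)$ unknowns in (8). Every rank test and every non-rational linear solve uses determinants whose size is bounded in terms of $p$. All polynomials that occur thus have degree at most some $d=d(p)$.

The rational data are produced in a bounded number of rounds. In each round they solve polynomial-size linear systems whose coefficients come from earlier rounds. Their bit sizes are therefore bounded by a fixed polynomial in $\nu$. This includes the spaces $E_j$, which are spanned by the coefficient vectors of $Sz$ for $z\in Z_T$. It also includes the points (13) and the matrix $B$.

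The anchors and the vectors $Bs_k$ are polynomials of degree at most one in $\theta$. The algorithm evaluates them by Cramer's rule, after certifying that the denominator is a nonzero polynomial. By Appendix A, all tests and relation computations are exact once $b\ge\Pi(\nu)$, and the numerical outputs lose at most $\Pi(\nu)$ bits.

**More measurements.** Make all choices lexicographically. The symbolic computation is then the same for any $p+1$ rows of $Y$, and so is $B$. If $M>p+1$, run the algorithm on sets of $p+1$ rows that cover $[M]$. This gives every row of $HB^{-1}$. $\square$

## C PROOF OF THE POPULATION THEOREM

**Lemma C.1 (Faces as intersections).** *Let $F$ be a face of $\mathcal P$ with $\dim F\le p-1$ and $0\notin\operatorname{aff}F$. Then $F$ lies in a $p$-face all of whose facets are retained. Moreover, $\operatorname{aff}F$ is the intersection of the affine hulls of $p-\dim F$ of these facets.*

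*Proof.* The affine hull of a proper face is the intersection of the affine hulls of the facets containing it. So some facet $\Phi\supseteq F$ of $\mathcal P$ has $0\notin\operatorname{aff}\Phi$.

Since $\dim\Phi=r-1\ge p$, there is a $p$-face $F'$ with $F\subseteq F'\subseteq\Phi$. All its facets are retained. Apply the first sentence inside $F'$, and choose $p-\dim F$ facets containing $F$ with independent normals. $\square$

*Proof of Theorem 3.2.* The events in (3) for different directions are disjoint, so $|\mathcal D|\le1/\gamma$. Form $2p$ disjoint batches of samples, each of size

$$n_0=\lceil8\gamma^{-1}(r+\ln(2p/(\gamma\delta)))\rceil.$$

Fix $D$ and a batch. Reveal its samples in order, and track the span of the retained faces with direction $D$ seen so far. While this span is smaller than $W(D)$, some functional vanishes on it but not on $W(D)$. By (3), the next sample then enlarges the span with probability at least $\gamma$.

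At most $r$ enlargements are needed. By the Chernoff bound, the batch fails to span $W(D)$ with probability at most

$$\Pr[\mathrm{Bin}(n_0,\gamma)<r]\le e^{-n_0\gamma/8}\le\gamma\delta/(2p).$$

So, with probability at least $1-\delta$, every batch spans every $W(D)$. Deleting $2p-1$ samples leaves one batch intact. The samples on retained faces with direction $D$ therefore form a parallel class with span $W(D)$.

Let $v$ be a nonzero vertex. Lemma C.1 gives $p$ retained faces through $v$, inside one $p$-face, whose directions have zero intersection. Their classes form a corner, and $v$ lies in the span of each class. The nonzero vertices span $\mathbb R^r$, so Assumption 3.2 holds. $\square$

## D CANONICAL POLYTOPE CERTIFICATES

### D.1 Proof of Theorem 4.1

For $C_p$ large enough, the following events hold together with probability at least $1-\delta$:

- Assumption 3.2 holds, and every direction in $\mathcal D$ occurs on a retained face.
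- Every event in (R2) occurs.
- If $k_0=0$, every quadratic that vanishes on the sampled vertices vanishes on all vertices.

The first follows from Appendix C. The second follows from a union bound over at most $2r$ events. The third follows from (R3) and the enlargement argument of Appendix C, applied in dimension $\binom{r+2}2$.

Apply Theorem 3.1 to obtain the exact flats $BA_k$. Since $0\in\mathcal P$, every cell contains the origin and has dimension $p$. The samples on retained $k_0$-faces are thus exactly those whose flats have dimension $k_0$ and miss the origin. When $k_0=0$, the vertex samples are exactly those whose flats are points.

Let $V_c$ be the coordinate subspace of the $c$-th factor. Let $\mathfrak A$ be the algebra of matrices that act as a scalar on each $V_c$. We first compute $B\mathfrak AB^{-1}$.

**The case $k_0\ge1$.** We claim that

$$\mathfrak A=\{T:TD\subseteq D\text{ for all }D\in\mathcal D\}. \tag{14}$$

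Faces of $\mathcal P$ are products of faces, which gives the inclusion $\subseteq$.

Conversely, let $T$ preserve every $D\in\mathcal D$. By (4) there are at least two factors. Multiplying an edge of $\mathcal P_c$ by nonzero vertices of the other factors gives an edge whose affine hull misses the origin. By Lemma C.1, its direction is an intersection of members of $\mathcal D$. So every edge direction of $\mathcal P_c$ is an eigenvector of $T$.

The three edge directions of a triangle are coplanar and pairwise independent, so they share an eigenvalue. If $r_c\ge2$, all 2-faces of $\mathcal P_c$ are triangles, because $\mathcal B_1^2$ is excluded. Any two edges are linked by a chain of 2-faces. Hence $T$ is scalar on $V_c$. For $r_c=1$ this is immediate. This proves (14).

The spaces $BD$ are known, so (14) is a rational linear system for $B\mathfrak AB^{-1}$.

**The case $k_0=0$.** Let $\mathcal Q$ be the space of symmetric matrices that are quadratic parts of quadratics vanishing on all vertices. We claim that

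$$\mathfrak A=\{T:QT\text{ is symmetric for all }Q\in\mathcal Q\}. \tag{15}$$

Take vertices $u,u'$ of one factor and $v,v'$ of another. The mixed second difference of the quadratic gives $(u-u')^\top Q(v-v')=0$. So every $Q\in\mathcal Q$ is block diagonal, which gives $\subseteq$.

For the converse, write $E_{ij}$ for the matrix units. The space $\mathcal Q$ contains:

- $E_{ij}+E_{ji}$ for $i\ne j$ in one block, from $x_ix_j$;
- $E_{ii}$ in nonnegative blocks, from $x_i^2-x_i$;
- the projection onto each signed block, from $\sum_ix_i^2-1$ with the sum over that block.

In particular, it contains the identity. A matrix $T$ on the right of (15) is therefore symmetric and commutes with $\mathcal Q$.

The listed matrices generate the full matrix algebra of each block. This is clear for nonnegative blocks and for blocks of size one. For $r_c\ge3$, use $(E_{ij}+E_{ji})(E_{jl}+E_{lj})=E_{il}$ with $i,j,l$ distinct. Hence $T\in\mathfrak A$, proving (15).

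The recovered vertices determine $B^{-\top}\mathcal QB^{-1}$. Applying (15) to this space gives $B\mathfrak AB^{-1}$.

**Alignment.** The joint eigenspaces of $B\mathfrak AB^{-1}$ are the spaces $BV_c$. A rational basis of this algebra has rational eigenvalues, so these spaces can be computed in polynomial time.

Project the flat of each retained face sample onto $BV_c$ along the other blocks. By (R2), the projections that are single nonzero points are exactly the vectors $Bu$, where $u$ is a nonzero vertex of $\mathcal P_c$. There are $r_c$ of them for a nonnegative block and $r_c$ antipodal pairs for a signed block. This identifies the type.

Keep one vector from each pair, and list the resulting $r$ vectors block by block. They form a known rational matrix $BQ^{-1}$, where $Q$ is a signed permutation. We output

$$\widehat H(BQ^{-1})=HQ^{-1},\qquad(BQ^{-1})^{-1}\widehat s_k=Qs_k,$$

and transform the flats in the same way. This loses polynomially many bits.

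The polytope $Q\mathcal P$ has the same factors as $\mathcal P$, possibly reordered. If $\mathcal P$ is given, listing the blocks in its order gives $Q\in\mathcal A_{\mathcal P}$. $\square$

### D.2 Proof of Proposition 4.2

It suffices to treat $\pi=1$.

**Probability of a direction.** There are at most $r^2$ edge directions, and hence at most $r^{2k_0}$ directions of $k_0$-faces. The faces with a given direction $D$ form a product $\prod_c\mathcal F_c$ of families of parallel faces.

Distinct parallel faces are disjoint. So $|\mathcal F_c|$ is at most the number of vertices of $\mathcal P_c$, which is at most $2r$. It equals that number when $D\cap V_c=0$, which holds for all but at most $k_0$ blocks. Each direction therefore has probability at least $(2r)^{-k_0}r^{-2k_0}=(2r^3)^{-k_0}$. Given the direction, the factors $F_c$ are independent and uniform.

**Nonvanishing.** Suppose a function of these factors is a sum of terms that each depend on at most $j$ factors, and is not identically zero. Then it is nonzero with probability at least $(2r)^{-j}$.

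To see this, take its orthogonal (ANOVA) decomposition, and choose a maximal set of factors with a nonzero component. This set has at most $j$ elements. For every value of the other factors, the function is not identically zero in the chosen ones.

**The three conditions.** For (R1), choose a retained face $F^\circ$ with direction $D$ on which $\varphi$ is nonzero. Choose a block $c$ with $0\notin\operatorname{aff}F^\circ_c$. Given $D$, the event $F_c=F_c^\circ$ has probability at least $1/(2r)$, and it makes $F$ retained.

If $\varphi|_D\ne0$, we are done. Otherwise $\varphi$ is constant on $F$, and its value is a sum of one-factor terms that is nonzero at $F^\circ$. Apply the nonvanishing bound with $j=1$ to the remaining factors.

For (R2), choose a direction with $D\cap V_c=0$, which exists because $r-r_c\ge k_0$. Given this direction, $F_c=\{u\}$ has probability at least $1/(2r)$. For (R3), apply the nonvanishing bound with $j=2$.

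**The cube.** For $[-1,1]^r$, all faces are retained, each direction has probability $1/\binom r{k_0}$, and each fixed factor takes two values. The three probabilities are then at least $1/\big(2\binom r{k_0}\big)$, $(r-k_0)/(2r)$ and $1/4$. $\square$

## E PROOFS OF THE LOWER BOUNDS

*Proof of Proposition 6.1.* (i) A generic $H$ maps every face span onto $\mathbb R^M$. Each cell contains a neighborhood of the origin in its span. So the images of the finitely many cells contain a common neighborhood of the origin.

(ii) Fix a direction. The centers of its $2^{r-p+1}$ faces are mapped into $[-r,r]^M$. Divide this box into $g^M$ equal boxes, where $g=\lfloor2^{(r-p)/M}\rfloor$. At most $2^{r-p}$ centers are alone in their box. Every other center shares a box of side $2r/g\le4r\,2^{-(r-p)/M}$ with another center. $\square$

*Proof of Proposition 6.2.* Suppose $f$ is a relation of degree $d$, and let $f^\ast$ be its top homogeneous part. Replace every $w_k$ by $tw_k$ and take the coefficient of $t^{\deg f}$. This gives

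$$f^\ast(HU_1w_1,\dots,HU_Nw_N)=0.$$

Scaling the vectors $w_k$ separately shows that each component of $f^\ast$ that is homogeneous in every column satisfies the same identity.

Such a component involves at most $d$ columns. Choose independent representatives $U_kw_k$ for these columns. As $H$ varies, their images take arbitrary values, so the component is zero. Hence $f^\ast=0$, a contradiction.

(i) Extend the fixed signs of each random face by uniform signs on its free coordinates. This places independent uniform sign vectors in the spaces $D_k$. A subspace of dimension $j$ contains at most $2^j$ sign vectors. So a given set of at most $d$ of these vectors is dependent with probability at most $2^{d-r}$. A union bound over the sets of size $\min\{d,N\}$ gives failure probability at most $(2N)^d2^{-r}\le2^{-r/2}$.

(ii) Here $D_k$ is spanned by the free coordinates of sample $k$. By Hall's theorem, independent representatives exist unless, for some $j\le d$, there are $j$ free sets inside a set of size $j-1$. Since $N\le r^{k_0-1}$, the expected number of such configurations is at most

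$$\sum_{j\le d}N^jr^{j-1}(j/r)^{k_0j}\le\frac1r\sum_{j\le d}j^{k_0j}=O(1/r).\qquad\square$$
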